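# Secret Noise Is a Sanitizer: Data-Free Distillation Becomes Private Once the Batch Exceeds the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A student distilled on Gaussian noise from a shared initialization inherits what its teacher memorized. We ask what changes when the provider runs the distillation, publishes the student, and keeps the noise secret. For one-hidden-layer ReLU networks of width $d$ in the lazy regime, the answer depends on the batch size $N$. For $2\le N\le d$, one normalized gradient distinguishes arbitrarily close teachers almost perfectly. At $N=d+1$ it no longer does. A polylogarithmic factor above the width, each step is as private as a Gaussian mechanism, up to logarithms, provided the student's error is not close to low rank. We then give a preconditioned, normalized SGD that maintains this condition by itself. For every bounded teacher of sensitivity $\alpha$, its whole trajectory is $(\varepsilon,\delta)$-differentially private and it reaches error $\tilde O(\alpha\sqrt p/\varepsilon)$, where $p$ is the number of identifiable parameters. This is optimal up to logarithms. Nothing random is added to the teacher, its answers, or the gradients.

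**Keywords:** Data-free distillation; differential privacy; subliminal learning; gradient inversion; neural tangent kernel.

## 1 Introduction

Agarwal [2] showed that distillation on pure noise moves a teacher's parameter displacement into a student with the same initialization, memorized records included. In that threat model the attacker issues the queries and therefore knows them. The paper also warns a different party: a provider who distills its own private model on noise and releases the student.

This provider can erase the random seed. Its student is then a random function of the teacher, and the adversary does not see the randomness. We ask: *does forgetting the noise make the student differentially private?*

There are reasons for doubt. The teacher's answers are exact, and the adversary sees every weight. A gradient on $N\ll p$ queries is a sum of too few terms for a central limit theorem in dimension $p$ to apply. Small batches can even be read back from the gradient.

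**Findings.** The answer is nevertheless yes, above an exact threshold.

1. *The threshold is the width.* With $2\le N\le d$ secret queries, a normalized gradient separates a teacher from almost every other teacher, however close. With $N\ge d+1$, the advantage becomes negligible as the teachers approach each other (Theorem 1).
2. *The student's remaining error protects the teacher.* For $N\ge d\cdot\mathrm{polylog}$ and a diffuse error, one step costs $\varepsilon=\tilde O(\sqrt N\rho)$. Here $\rho$ is the distance between two teachers divided by the student's distance from them (Theorem 2). This rate is tight, and the bound composes under any optimizer that uses normalized gradients.
3. *A full run achieves the optimal trade-off.* At every such batch size up to $p$, an explicit optimizer matches the Gaussian mechanism up to logarithms. It needs only bounds on the teacher's norm and sensitivity (Theorem 3).

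**Theory.** We give the adversary all pre-activations and the direction of the answer vector. The rest of the gradient then has an explicit, strongly log-concave density (Lemma 1). This density exists when the activation patterns form a rigid configuration, which first happens with $d+1$ patterns. A quantitative form of rigidity (Lemma 3) yields the privacy bound.

## 2 Related Work

**Subliminal learning and noise distillation.** Cloud et al. [7] discovered transfer through untrained outputs. Later work studies the role of the output heads [5] and gives a kernel account [13]. We take the network, the lazy assumption and the operator $K_Q$ from [2], which obtains differential privacy only from a teacher that is already private. Leakage through data-free distillation was also measured in [22].

**Private distillation.** Existing guarantees add calibrated noise to votes, labels or gradients [1, 8, 14, 16]. In our setting the queries are the only randomness.

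**Privacy from an algorithm's own randomness.** The closest predecessor is Blocki et al. [4]: a secret Gaussian projection of a matrix with large singular values is private. Our diffuseness condition and public offset are analogues of their spectral condition and shift. Their output is exactly Gaussian. A ReLU gradient is not, and it has a batch threshold with no counterpart there.

Pierquin et al. [18] show that secret inputs amplify the privacy of an already noised linear model. Hyland and Tople [11] study the intrinsic privacy of SGD empirically, under a Gaussian approximation. Gupta et al. [10] prove that the random directions of zeroth-order descent do not give privacy in general. Their basic obstruction is an update that vanishes on one dataset, which our optimizer provably avoids. We know of no earlier privacy guarantee for distillation that rests on secret queries alone.

**Gradient inversion.** The low-rank structure of a dense layer's gradient is known to expose small batches [9, 17]. Theorem 1(a) applies that idea. Our contribution concerns the other side of the threshold, where the failure of inversion does not by itself imply privacy.

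## 3 Problem Setting and Threat Model

**Parties.** A provider fine-tunes a public base $\theta_0$ on a dataset $D$ and obtains a teacher $\theta_D$. It trains a student with squared loss, drawing $N$ fresh queries at each step. The adversary knows the base, the algorithm and the candidate teachers. It sees every normalized gradient, and hence every checkpoint. It does not see the queries and cannot query the teacher.

**Network.** The distilled output is one class logit or auxiliary logit,
$$g(z;\theta)=\sum_{j=1}^d B_j\max(u_j,0)+b,\qquad u=Wz+b_1,\qquad z\in\mathbb R^n .$$
As in [2, Proposition 1], the base has $W$ of full row rank and every $B_j\ne0$. We take $d<n$. From now on $W$, $B$ and $u$ refer to the base.

**Assumption 1 (Lazy regime).** *Teacher and student satisfy $g(z;\theta)=g(z;\theta_0)+J(z)(\theta-\theta_0)$, where $J(z)$ is the Jacobian at $\theta_0$.*

**Queries.** Let $x\in\mathbb R^{n-d}$ be orthonormal coordinates of the projection of $z$ on $\ker W$. The map $z\mapsto(u,x)$ is an affine bijection. The query law $Q$ is the Gaussian under which $(u,x)$ is standard. It depends only on the base, and it is isotropic when $W$ has orthonormal rows and $b_1=0$. Put $K_Q=\mathbb E_Q J^\top J$.

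The pattern $\chi=\mathbb I(u>0)$ is uniform on $\{0,1\}^d$. We whiten it to $s=(\mathbb E\chi\chi^\top)^{-1/2}\chi$. Then $s=O\psi$, where $\psi=(1,2\chi-\mathbf 1)\in\{\pm1\}^{d+1}$ and $O$ has orthonormal rows. In particular $|s|^2\le d+1$.

**Residuals.** The functions $z\mapsto J(z)\vartheta$ form a space $\mathcal F$, spanned by $1$ and the products of the $\chi_j$ with affine functions. Its dimension is $p=d(n+1)+1$, the number of parameters minus the $d$ blind spots of [2]. We give it the $L^2(Q)$ norm $\|\cdot\|$. The residual $r=g(\cdot;\theta_D)-g(\cdot;\theta)$ of a student $\theta$ lies in $\mathcal F$, and
$$r(z)=a(u)+s^\top Rx,\qquad \|r\|^2=\mathbb Ea^2+\|R\|_F^2 \tag{1}$$
for a matrix $R\in\mathbb R^{d\times(n-d)}$. A batch produces answers $y_i=r(z_i)$ and the normalized negative gradient
$$\hat G_r=G/|G|,\qquad G=\sum_{i=1}^N y_iJ(z_i)^\top ,$$
with $0/0=0$. A second teacher gives a residual $r'$, and primes mark the corresponding objects.

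**Privacy.** Two laws are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and conversely. Differential privacy means closeness for all neighboring datasets. TV denotes total variation distance.

## 4 Theory: One Query Beyond the Width Hides the Teacher

### 4.1 The law of a gradient

Let $U,S,X$ have rows $u_i,s_i,x_i$, and condition on $U$. Put $a_i=a(u_i)$ and $v_i=R^\top s_i$. Define the linear map $L$ by $(LX)_i=v_i\cdot x_i$. Then
$$y=a+LX,\qquad L^*\lambda=\operatorname{diag}(\lambda)SR,\qquad \|L\|_{\rm op}=\max_i|v_i|.$$
Let $\omega=y/|y|$, and let $\Pi$ be the orthogonal projector onto
$$\mathcal E=\{\operatorname{diag}(\omega)SM:\ M\in\mathbb R^{d\times(n-d)}\}.$$
Put $\xi=\Pi X$. The vector $G/|y|$ is determined by $U$, $\omega$ and $S^\top\operatorname{diag}(\omega)X=S^\top\operatorname{diag}(\omega)\xi$. So $\hat G_r$ is a function of $(U,\omega,\xi)$, and neither this function nor $\mathcal E$ depends on $r$.

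Finally, let $\Gamma=L(I-\Pi)L^*$. Since $L^*\omega\in\mathcal E$, we always have $\Gamma\omega=0$.

**Lemma 1 (Conditional density).** *Suppose that all $v_i\neq0$ and $\ker\Gamma=\mathbb R\omega$. Write $m(\xi)=a+L\xi$ and $\ell(\xi)=\omega\cdot m(\xi)$. Given $(U,\omega)$, the density of $\xi$ on $\mathcal E$ is proportional to*
$$\ell(\xi)_+^{\,N-1}\exp\!\Big(-\tfrac12|\xi|^2-\tfrac12\,m(\xi)^\top\Gamma^+m(\xi)\Big). \tag{2}$$

*Proof.* The map $L$ is onto, so $X$ is in affine bijection with the pair formed by $y$ and the projection of $X$ on $\ker L$. Use polar coordinates for $y$. Given $\omega$, the matrix $X$ lies in the affine space $\{a+LX\in\mathbb R\omega\}$, with density proportional to $(\omega\cdot y)_+^{N-1}e^{-|X|^2/2}$.

Write $X=\xi+\zeta$ with $\zeta\perp\mathcal E$. Since $L^*\omega\in\mathcal E$, we have $L\zeta\perp\omega$ and $\omega\cdot y=\ell(\xi)$. The constraint becomes $L\zeta=\ell(\xi)\omega-m(\xi)$. By hypothesis $L$ maps $\mathcal E^\perp$ onto $\omega^\perp$. So for every $\xi$ the admissible $\zeta$ form a translate of one fixed subspace, at squared distance $m^\top\Gamma^+m$ from the origin. Integrating over this translate gives (2). ∎

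### 4.2 The threshold

Let $\beta$ be the probability that $d$ independent patterns are linearly dependent. Tikhomirov [19] proved that $\beta=(1/2+o(1))^d$.

**Theorem 1 (Exact threshold).** *Let $R$ have rank $d$.*

*(a) If $2\le N\le d$, then $\mathrm{TV}(\hat G_r,\hat G_{r'})\ge1-\beta$ for Lebesgue-almost every $r'\in\mathcal F$.*

*(b) If $N\ge d+1$, then $\limsup_{r'\to r}\mathrm{TV}(\hat G_r,\hat G_{r'})\le2N\beta$.*

*Proof.* (a) Call a batch *regular* if its patterns are linearly independent and its answers are nonzero. The $(W,b_1)$ block of $G$ is $\operatorname{diag}(B)\sum_i\chi_i\,y_i(z_i^\top,1)$. Given $\hat G$ and a guess of $N$ independent patterns, we can solve for the vectors $y_i(z_i,1)$ up to a common positive factor. This determines $\omega$ and all $z_i$, and there are finitely many guesses.

For each guess that yields a regular batch, a consistent $r'$ must satisfy $(r'(z_i))_i\in\mathbb R\omega$. Evaluation at such a batch maps $\mathcal F$ onto $\mathbb R^N$, because every $\chi_j\in\mathcal F$. As $N\ge2$, the condition defines a proper subspace. Hence the set $\mathcal T(\hat G)$ of residuals that can produce $\hat G$ from a regular batch is Lebesgue-null.

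By Fubini, almost every $r'$ satisfies $\Pr[r'\in\mathcal T(\hat G_r)]=0$. Almost every $r'$ also has $\operatorname{rank}R'=d$. Its batch is then regular with probability at least $1-\beta$, so $\Pr[r'\in\mathcal T(\hat G_{r'})]\ge1-\beta$.

(b) With probability at least $1-2N\beta$, all $s_i$ are nonzero and any $d$ of $s_1,\dots,s_{d+1}$ are independent. Fix such a $U$. Then all $v_i\ne0$. So the law of $y$, and therefore of $\omega$, is continuous in TV at $r$. Almost surely all $\omega_i\ne0$.

We claim that $\ker\Gamma=\mathbb R\omega$. If $\Gamma\lambda=0$, then $L^*\lambda\in\mathcal E$. So some $M$ satisfies
$$M^\top s_i=t_iR^\top s_i\quad\text{for all } i,\qquad t_i=\lambda_i/\omega_i .$$
Up to scale there is exactly one relation $\sum_{i\le d+1}c_is_i=0$, and all its coefficients are nonzero. Apply $M^\top$ and use the injectivity of $R^\top$ to get $\sum_{i\le d+1}c_it_is_i=0$. Thus $t_1=\dots=t_{d+1}=t$. It follows that $M=tR$, and then $\lambda=t\omega$.

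The claim persists for $r'$ near $r$, because $\Gamma'\omega=0$ and $\Gamma'\to\Gamma$. The density (2) is pointwise continuous in the residual and is locally dominated by a polynomial times $e^{-|\xi|^2/2}$. So the conditional laws of $\xi$ converge in TV. Dominated convergence over $(U,\omega)$ completes the proof. ∎

The second half rests on a classical fact: the images of $d+1$ lines in general position determine an injective linear map on $\mathbb R^d$ up to scale. Normalizing the gradient hides that last scale.

## 5 Each Step Is as Private as a Gaussian Mechanism

A quantitative bound needs a condition on $r$, since $r=0$ produces no randomness. Let $\tau_k(R)$ be the Frobenius distance from $R$ to the matrices of rank at most $k$. Call $r$ *$(k,\kappa)$-diffuse* if
$$\tau_k(R)\ge\kappa\|r\|>0.$$
We write $R=R_1+R_2$, where $R_1=RP_1$ and $P_1$ projects onto the top $k$ right singular vectors. Then $\|R_2\|_F=\tau_k(R)$ and $\|R_2\|_{\rm op}^2\le\|R\|_F^2/k$.

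We use the Hoeffding, Bernstein, Hanson–Wright and Gaussian norm inequalities [21]. We also use matrix Chernoff [20]. For a sum of independent $q\times q$ matrices $0\preceq Y_i\preceq bI$, it says that an extreme eigenvalue $\mu$ of the mean is halved (the smallest) or doubled (the largest) with probability at most $qe^{-\mu/(8b)}$.

### 5.1 Three tools

**Lemma 2 (Moments).** *For $r\in\mathcal F$ and $l\ge2$, the $L^l(Q)$ norms of $r$, $a$ and $|R^\top s|$ are $O(l^2\|r\|)$.*

*Proof.* The function $r$ is a multilinear polynomial of degree at most two in independent ensembles, which span $\{1,\chi_j,u_j,\chi_ju_j\}$ or $\{1,x_j\}$. Every centered $Y$ in one of these spans has $\|Y\|_l=O(\sqrt l\,\|Y\|_2)$.

By [15, Section 3], a centered $Y$ is $(2,l,\eta)$-hypercontractive for $\eta=\|Y\|_2/(2\sqrt{l-1}\,\|Y\|_l)$. The property tensorizes, and for degree two it gives $\|r\|_l\le\eta^{-2}\|r\|_2$. Here we may take $\eta=\Omega(1/l)$. The other two bounds follow from Jensen's inequality, since $a=\mathbb E[r\mid u]$ and $|R^\top s|^2=\mathbb E[(r-a)^2\mid u]$. ∎

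Write $|v\wedge w|^2=|v|^2|w|^2-(v\cdot w)^2$. The next lemma says that if $M^\top s$ is usually almost parallel to $R^\top s$, then $M$ is almost a multiple of $R$.

**Lemma 3 (Rigidity).** *Let $\|R\|_F\le1$, $\tau_k(R)\ge\kappa$ and $k\ge6/\kappa^2$. For an absolute $c>0$ and every $M$,*
$$\mathbb E|R^\top s\wedge M^\top s|^2\ge c\kappa^4\min_t\|M-tR\|_F^2 .$$

*Proof.* Replacing $R,M$ by $O^\top R,O^\top M$, we may take $s=\psi$. The products $\psi_j\psi_l$ with $j<l$ are orthonormal and centered.

Split $M=M_1+M_2$ with $M_1=MP_1$. Subtracting a multiple of $R$ does not change the left side, so assume $\langle M_2,R_2\rangle=0$. For $i=1,2$ put $v_{(i)}=R_i^\top\psi$ and $w_{(i)}=M_i^\top\psi$. Calling the left side $A^2$, we have
$$A^2\ge\mathbb E|v_{(2)}\wedge w_{(2)}|^2+\mathbb E\|v_{(2)}w_{(1)}^\top-w_{(2)}v_{(1)}^\top\|_F^2 . \tag{3}$$
Let $r_j,m_j$ be the rows of $R_2,M_2$. The first term of (3) is at least
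$$\sum_{j<l}|r_j\wedge m_l+r_l\wedge m_j|^2=\|R_2\|_F^2\|M_2\|_F^2-\|R_2M_2^\top\|_F^2+\|R_2^\top M_2\|_F^2-\langle R_2,M_2\rangle^2-2\sum_j|r_j\wedge m_j|^2 .$$
This is at least $(\|R_2\|_F^2-3\|R_2\|_{\rm op}^2)\|M_2\|_F^2\ge\frac12\kappa^2\|M_2\|_F^2$. Hence $\|M_2\|_F\le\sqrt2A/\kappa$.

For positive semidefinite $E,F$,
$$\mathbb E(\psi^\top E\psi)(\psi^\top F\psi)=\operatorname{tr}E\operatorname{tr}F+2\sum_{j\ne l}E_{jl}F_{jl},$$
which lies between $(\operatorname{tr}E-2\|E\|_{\rm op})\operatorname{tr}F$ and $3\operatorname{tr}E\operatorname{tr}F$. Apply these bounds, with the triangle inequality, to the second term of (3):
$$\sqrt{2/3}\,\kappa\|M_1\|_F\le\big(\mathbb E|v_{(2)}|^2|w_{(1)}|^2\big)^{1/2}\le A+\sqrt3\,\|M_2\|_F .$$
So $\|M\|_F=O(A/\kappa^2)$. ∎

**Lemma 4 (Comparison).** *Let $P,P'$ each have a density of the form $e^{-|\xi|^2/2-V}$ with $V$ convex. Suppose both densities are positive on a convex set $\mathcal C$, and both laws give it mass at least $1-\gamma$. If $\log(dP/dP')$ is $h$-Lipschitz on $\mathcal C$, the laws are $(\varepsilon,3\gamma)$-close for $\varepsilon=h^2/2+h\sqrt{2\log(1/\gamma)}$.*

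*Proof.* Condition both laws on $\mathcal C$, and let $F=\log(dP_{\mathcal C}/dP'_{\mathcal C})$. By Caffarelli's theorem [6], the strongly log-concave law $P_{\mathcal C}$ is a 1-Lipschitz image of a standard Gaussian. Under it, therefore, $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2h^2/2}$ for all $t$.

Taking $t=-1$ and using $\mathbb Ee^{-F}=1$ gives $\mathbb EF\le h^2/2$. Hence $P_{\mathcal C}(F>\varepsilon)\le\gamma$, and $P_{\mathcal C}(E)\le e^\varepsilon P'_{\mathcal C}(E)+\gamma$. Multiplying by $1-\gamma$ gives $P_{\mathcal C}(E)\le e^\varepsilon P'(E)+2\gamma$. Finally $P(E)\le P_{\mathcal C}(E)+\gamma$. The other direction is symmetric. ∎

### 5.2 Privacy of one step

**Theorem 2 (Privacy without added noise).** *There is an absolute constant $C$ with the following property. Let $\delta,\kappa\in(0,1/2)$ and $\Lambda\ge\kappa^{-1}\log(nN/\delta)$. Suppose that $N\ge\Lambda^Cd$ and that $r$ is $(k,\kappa)$-diffuse with $k\ge\Lambda^C$. For every $r'$ such that*
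$$\varepsilon:=\Lambda^C\sqrt N\,\frac{\|r-r'\|}{\|r\|}\le1,$$
*the laws of $\hat G_r$ and $\hat G_{r'}$ are $(\varepsilon,\delta)$-close.*

In the remaining proofs, $A\lesssim A'$ means $A\le\Lambda^{O(1)}A'$, with an exponent that does not depend on $C$. An event holds *w.h.p.* if it fails with probability at most $e^{-C_0\Lambda}$, where the absolute constant $C_0$ is as large as needed. We choose $C$ last.

*Proof.* Scale so that $\|r\|=1$, and put $\rho=\|r-r'\|$. We compare the laws of $(U,\omega,\xi)$. Steps 1–3 are carried out under $r$.

*Step 1: single queries.* Apply Lemma 2 to $r$ and $r-r'$, with $l$ of order $\Lambda$. W.h.p., for all $i$,
$$|a_i|,\ |v_i|,\ |y_i|\lesssim1,\qquad |a_i-a_i'|,\ |v_i-v_i'|\lesssim\rho,\qquad |v_i|\ge\kappa/2. \tag{4}$$
For the last bound, note that $|v_i|^2\ge|R_2^\top O\psi_i|^2$. This quadratic form has trace at least $\kappa^2$ and norm at most $1/k$. Multiplying $\psi_i$ by a random sign makes its entries independent and uniform. Hanson–Wright then bounds the failure probability by $2e^{-\Omega(\kappa^2k)}$.

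Given $u_i$, the event $|y_i|\ge|v_i|$ has probability at least $0.3$. So w.h.p. we also have $|y|\gtrsim\sqrt N$.

*Step 2: a spectral gap for $\Gamma$.* Let $\mathcal P_i$ project onto $v_i^\perp$. On the space $\{M:\langle M,R\rangle=0\}$ consider the independent quadratic forms
$$q_i(M)=\mathbb I\big(|v_i|\le\min(|y_i|,t_0)\big)\,|v_i\wedge M^\top s_i|^2\ \le\ y_i^2\,|\mathcal P_iM^\top s_i|^2 .$$
They are bounded by $t_0^2(d+1)\|M\|_F^2$. By Lemmas 3 and 2,
$$\mathbb Eq_i(M)\ge0.3\Big(c\kappa^4\|M\|_F^2-t_0^{-2}\,\mathbb E|v_i|^4|M^\top s_i|^2\Big)\ge0.1\,c\kappa^4\|M\|_F^2$$
when $t_0$ is a large multiple of $\kappa^{-2}$. Matrix Chernoff gives, w.h.p., both $\sum_iq_i(M)\gtrsim N\|M\|_F^2$ on this space and $\sum_is_is_i^\top\preceq2NI$.

Now take any $M$, and choose $t$ with $M-tR\perp R$. Since $\mathcal P_iR^\top s_i=0$,
$$\sum_iy_i^2|\mathcal P_iM^\top s_i|^2\ \gtrsim\ N\|M-tR\|_F^2\ \gtrsim\ \sum_iy_i^2|(M-tR)^\top s_i|^2 .$$
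Let $\mathcal P$ apply $\mathcal P_i$ to row $i$. We have shown that every $E\in\mathcal E$ satisfies $|E-tL^*\omega|\lesssim|\mathcal PE|$ for some $t$.

For $\lambda\perp\omega$, write $L^*\lambda=E+F$ with $E=\Pi L^*\lambda$. Then $|F|^2=\lambda^\top\Gamma\lambda$. Since $\mathcal PL^*\lambda=0$, we have $|\mathcal PE|\le|F|$. Hence
$$\tfrac\kappa2|\lambda|\le|L^*(\lambda-t\omega)|\lesssim|F| .$$
So $\Gamma\gtrsim I$ on $\omega^\perp$. By (4), $\|L-L'\|_{\rm op}$ and $\|\Gamma-\Gamma'\|_{\rm op}$ are $\lesssim\rho$, and $\rho\le\Lambda^{-C}$. Therefore
$$\ker\Gamma=\ker\Gamma'=\mathbb R\omega,\qquad\|\Gamma^+\|_{\rm op},\|\Gamma'^+\|_{\rm op}\lesssim1,\qquad\|\Gamma^+-\Gamma'^+\|_{\rm op}\lesssim\rho . \tag{5}$$

*Step 3: a convex typical set.* Given $(U,y)$, the projector $\Pi$ is fixed, and $X$ is distributed as $\bar X+\mathcal PX_0$. Here $X_0$ is standard Gaussian and $\bar X$ has rows $(y_i-a_i)v_i/|v_i|^2$. By (4), $|\bar X|\lesssim\sqrt N$.

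So any linear map $A$ into $\mathbb R^N$ determined by $(U,y)$ satisfies $|AX|\lesssim\|A\|_{\rm op}\sqrt N$ w.h.p. Take $A=L\Pi$ and $A=(L-L')\Pi$, and recall that $\ell(\xi)=|y|$. We obtain
$$|m|,\ |m'|\lesssim\sqrt N,\qquad|m-m'|\lesssim\rho\sqrt N,\qquad\ell,\ \ell'\gtrsim\sqrt N . \tag{6}$$
For fixed $(U,\omega)$, these inequalities define a convex set $\mathcal C\subset\mathcal E$.

The residual $r'$ is $(k,\kappa/2)$-diffuse and has norm in $[1/2,2]$. So, after adjusting constants, (4)–(6) also hold w.h.p. under $r'$. Let $\gamma$ be a small constant multiple of $\delta$. We may assume that all failure probabilities are at most $\gamma^2$.

*Step 4: the answers.* Fix $U$ satisfying the bounds on $a_i,v_i,a_i',v_i'$ in (4). Under $r$, we have $y_i=a_i+|v_i|\zeta_i$ with independent standard normal $\zeta_i$. Put $t_i=|v_i|/|v_i'|$ and $o_i=(a_i-a_i')/|v_i'|$, so that $|t_i-1|,|o_i|\lesssim\rho$. The log-likelihood ratio of $y$ is
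$$\sum_i\Big(\tfrac12(t_i\zeta_i+o_i)^2-\tfrac12\zeta_i^2-\log t_i\Big).$$
Each term has mean $\lesssim\rho^2$ and sub-exponential norm $\lesssim\rho$. By Bernstein's inequality, the sum is $\lesssim\rho\sqrt N$ w.h.p. The same holds with the roles exchanged. So the laws of $(U,\omega)$ are $(\varepsilon_1,\gamma)$-close with $\varepsilon_1\lesssim\rho\sqrt N$.

*Step 5: the rest of the gradient.* Call $(U,\omega)$ *good* if the bounds on $U$ and (5) hold, and $\mathcal C$ has conditional mass at least $1-\gamma$ under both laws. Markov's inequality controls each conditional mass under its own law, and Step 4 transfers this control to the other law. So $(U,\omega)$ is good with probability $1-O(\gamma)$ under either law.

For good $(U,\omega)$, both conditional densities are given by (2) and have the form required in Lemma 4. The gradient of their log-ratio is
$$(N-1)\Big(\frac{L^*\omega}{\ell}-\frac{L'^*\omega}{\ell'}\Big)-\Pi\big(L^*\Gamma^+m-L'^*\Gamma'^+m'\big).$$
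By (4)–(6), both terms have norm $\lesssim\rho\sqrt N$ on $\mathcal C$. Lemma 4 shows that the conditional laws are $(\varepsilon_2,3\gamma)$-close with $\varepsilon_2\lesssim\rho\sqrt N$. Composing with Step 4 gives $(\varepsilon_1+\varepsilon_2,O(\gamma))$-closeness. ∎

The proof reveals $U$ to the adversary. All the protection comes from $x$, the part of the noise that the public base cannot see.

**Proposition 1 (The rate is tight).** *If $\|r\|=\|r'\|=1$ and $\|r-r'\|=\rho$, then $\mathrm{TV}(\hat G_r,\hat G_{r'})\ge1-O(1/(N\rho^2))$.*

*Proof.* Write $f=r-r'=J(\cdot)\vartheta$, and test the sign of $\vartheta\cdot G=\sum_iy_if(z_i)$. Its mean is $N\rho^2/2$ under $r$ and $-N\rho^2/2$ under $r'$. Its variance is $O(N\rho^2)$ by Lemma 2. Apply Chebyshev's inequality. ∎

**Corollary 1 (Any optimizer).** *Fix two teachers at distance at most $\alpha$ in $\mathcal F$. Let the student take $T$ steps from a public point, by any rule that sees only normalized gradients. Suppose that under each teacher, with probability at least $1-\delta$, every residual $r_t$ is $(k,\kappa)$-diffuse and has norm at least a fixed number $\underline e_t$. Let $\Lambda\ge\kappa^{-1}\log(nNT/\delta)$, $k\ge\Lambda^C$ and $N\ge\Lambda^Cd$, for a suitable absolute $C$. If*
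$$\varepsilon:=\Lambda^C\alpha\Big(N\sum_{t<T}\underline e_t^{-2}\Big)^{1/2}\le1,$$
*then the two sequences of gradients and checkpoints are $(\varepsilon,2\delta)$-close.*

*Proof.* Stop both runs as soon as the residual with respect to the first teacher violates the hypothesis. This stopping rule is a function of the transcript. Theorem 2, with $\delta/(2T)$, applies to every step before stopping.

By [12, Theorem 3.5], adaptively composed $(\varepsilon_t,\delta_t)$-close steps are close with parameters
$$\Big(\sum\varepsilon_t^2+\big(2\log(1/\delta')\sum\varepsilon_t^2\big)^{1/2},\ \ \delta'+\sum\delta_t\Big).$$
Take $\delta'=\delta/2$. The first run stops with probability at most $\delta$, which gives one direction of closeness. Exchange the teachers for the other. ∎

## 6 A Full Run Attains the Optimal Trade-off

We now remove the diffuseness hypothesis. Write $\Delta_D=g(\cdot;\theta_D)-g(\cdot;\theta_0)$, and choose units so that $\|\Delta_D\|\le1$ for all $D$.

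**Algorithm.** Start from the base plus the public, deterministic offset $s^\top R_*x$, where $R_*$ has $d$ singular values equal to $3/\sqrt d$. For a rate $\nu$, put $e_t=4(1-\nu^2)^{t/2}$ and iterate
$$\theta^{(t+1)}=\theta^{(t)}+\nu e_t\,\frac{K_Q^+\hat G_t}{(\hat G_t^\top K_Q^+\hat G_t)^{1/2}} . \tag{7}$$
This is normalized SGD with geometric step sizes, preconditioned by the public operator $K_Q$.

**Theorem 3 (Optimal private distillation).** *There are absolute constants $C_1,C$ with the following property. Let $\delta\in(0,1/2)$ and $\Lambda=2\log(nNT/\delta)$. Assume*
$$\Lambda^C\le d\le n/3,\qquad\Lambda^Cd\le N\le p,\qquad\nu=\tfrac12\Lambda^{-C_1}\sqrt{N/p}.$$
*Suppose $\|\Delta_D-\Delta_{D'}\|\le\alpha$ for all neighboring datasets.*

*(a) For every $D$, the final residual satisfies $\|r_T\|\le e_T$ with probability at least $1-\delta$.*

*(b) If $\varepsilon:=\Lambda^C\alpha\sqrt p/e_T\le1$, the entire trajectory is $(\varepsilon,2\delta)$-differentially private.*

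*Proof.* Put $\Lambda_1=\Lambda^{C_1}$ and $\mu=\sqrt{N/p}$. Let $\phi(z)\in\mathcal F$ represent evaluation at $z$. Then (7) reads
$$r_{t+1}=r_t-\lambda h,\qquad h=\frac1N\sum_iy_i\phi(z_i),\qquad\lambda=\frac{\nu e_t}{\|h\|}.$$
We have $\mathbb Eh=r_t$. The matrix part of $h$ in (1) is $H=\frac1NS^\top\operatorname{diag}(y)X$. Set
$$A_1=\frac{20}{\Lambda_1},\qquad A_2=\frac1{400\Lambda_1^4},\qquad\kappa=\frac{A_2}{2A_1}.$$
Let $k$ be the power of $\Lambda/\kappa$ required by Corollary 1, rounded up. The constant $C_1$ is fixed in Step 1, independently of $k$, and $C$ is chosen afterwards. We show by induction that w.h.p.
$$\|r_t\|\le e_t,\qquad\tau_k(R_t)\ge\kappa e_t . \tag{8}$$
At $t=0$ this holds because $\|r_0\|\le4$ and $\tau_k(R_0)\ge3\sqrt{1-k/d}-1\ge1$. Assume (8) at time $t$, condition on the past, and drop the index.

*Step 1: concentration.* Let $A$ be a fixed linear map from $\mathcal F$ to a Euclidean space. Then $|A\phi(z)|^2$ is a sum of squares of elements of $\mathcal F$, whose squared norms add up to $\|A\|_F^2$. By Lemma 2, $r(z)A\phi(z)$ has $L^l$ norm $O(l^4\|A\|_F\|r\|)$. Symmetrization and the Khintchine–Kahane inequality bound the $L^l$ norm of $A(h-r)$ by $O(l^{9/2}\|A\|_F\|r\|/\sqrt N)$. So, for a suitable $C_1$, w.h.p.
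$$|A(h-r)|\le\tfrac12\Lambda_1\|A\|_F\|r\|/\sqrt N . \tag{9}$$
In particular $\|h\|\le\Lambda_1\|r\|/\mu$ and $\langle r,h\rangle=|y|^2/N\ge\|r\|^2/2$.

*Step 2: the error decreases.* Step 1 gives $\lambda\|r\|\ge2\nu^2e$. Hence
$$\|r-\lambda h\|^2\le\|r\|^2-2\nu^2e\|r\|+\nu^2e^2\le(1-\nu^2)e^2 .$$
The last step uses convexity in $\|r\|\in[0,e]$. This is the first half of (8).

*Step 3: each batch adds error of high rank.* Let $Y$ have $n-2d\ge n/3$ orthonormal columns with $RY=0$. Then $XY$ is standard Gaussian and independent of $(U,y)$. Put $Z=S^\top\operatorname{diag}(y)$, so that $HY=ZXY/N$.

We have $|s_i|^2=d+1-(o\cdot\psi_i)^2$ for a unit vector $o$ spanning $\ker O$. So w.h.p. all $|s_i|^2\ge d/2$, and $\|Z\|_F^2\ge Nd\|r\|^2/4$. Lemma 2 and matrix Chernoff give $\|Z\|_{\rm op}^2\lesssim N\|r\|^2$. Gaussian concentration then gives, w.h.p.,
$$\|ZXY\|_F^2\ge Nnd\|r\|^2/24,\qquad\|ZXY\|_{\rm op}^2\lesssim Nn\|r\|^2 .$$
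Use $\tau_k^2\ge\|\cdot\|_F^2-k\|\cdot\|_{\rm op}^2$, together with $d\ge\Lambda^C$ and $p\le2nd$. We get
$$\|h\|\ge\tau_k(HY)\ge\|r\|/(10\mu).$$
Combined with Step 1, this yields
$$4\lambda\|r\|\le\mu^2A_1e,\qquad\lambda^2\tau_k(HY)^2\ge\mu^2A_2e^2 . \tag{10}$$

*Step 4: each batch removes little of the old tail.* Let $P$ be any orthogonal projector of rank $d-k$ on $\mathbb R^d$. Put $w=\|PR\|_F$, so that $\|R_2\|_F\le w\le\|r\|$. With $E=H-R$, the identity $PR=PR_1+R_2-(I-P)R_2$ gives
$$\langle PR,E\rangle\le w\|EP_1\|_F+|\langle R_2,E\rangle|+\sqrt k\,\|ER_2^\top\|_F .$$
The three linear maps applied to $E$ do not depend on $P$. Their Frobenius norms are $\sqrt{dk}$, $\|R_2\|_F$ and $\sqrt d\,\|R_2\|_F$. By (9) and $N\ge\Lambda^Cd$, the right side is at most $w\|r\|$ for all $P$ simultaneously. Hence $\langle PR,H\rangle\le2w\|r\|$.

Split each row of $P(R-\lambda H)$ along the range of $Y$ and its complement. By (10), in units where $e=1$,
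$$\|P(R-\lambda H)\|_F^2\ge(w^2-\mu^2A_1w)_++\mu^2A_2 .$$
Here $w\ge\kappa$ and $A_2=2\kappa A_1$. There are three cases.

- If $w\le2\kappa$, the right side is at least $w^2\ge\kappa^2$.
- If $w>2\kappa$ and $w\ge2\mu^2A_1$, it is at least $w^2/2\ge\kappa^2$.
- Otherwise $\mu^2A_1>\kappa$, and it is at least $\mu^2A_2\ge\kappa^2$.

Minimizing over $P$ gives the second half of (8).

*Step 5: conclusion.* A union bound over the $T$ steps proves (a). By (8), every residual is $(k,\kappa)$-diffuse and has norm at least $\kappa e_t$. Moreover
$$N\sum_{t<T}(\kappa e_t)^{-2}\le\frac{N}{\kappa^2\nu^2e_T^2}\lesssim\frac p{e_T^2}.$$
Corollary 1 proves (b). ∎

The student thus reaches error $\tilde O(\alpha\sqrt p/\varepsilon)$ after $\tilde O(p)$ queries in total. The offset only starts the induction. If every teacher's displacement already has $\tau_k\ge4\kappa$, the student can start at $\theta_0$.

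**Optimality.** Bassily, Smith and Thakurta [3, Lemma 5.1] consider the mean of $M$ vectors in $\{\pm p^{-1/2}\}^p$. For $\delta=o(1/M)$, every $(\varepsilon,\delta)$-private algorithm has error $\Omega(\min(1,\sqrt p/(\varepsilon M)))$ on some dataset, with probability at least $1/3$. Identify $\mathcal F$ with $\mathbb R^p$ and let $\Delta_D$ be this mean, so that $\alpha=2/M$. It follows that no mechanism improves on Theorem 3 by more than logarithms over the same class of teachers.

## 7 Discussion

**Relation to parameter transport.** The transport theorem of [2] describes the population dynamics, in which the filter cannot tell memorization from knowledge. Our results describe the fluctuations around those dynamics. They hide any one record as long as the student's error exceeds that record's influence by a factor of about $\sqrt p/\varepsilon$. A student trained to negligible loss has no such protection, which agrees with the leakage measured in [2].

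**Practical implications.** The guarantee uses a secret seed, fresh batches larger than the width, normalized gradients, and a stopping time set by the teacher's sensitivity. Secrecy alone is not enough. Consider the student trained to convergence on a fixed pool [2, Proposition 2]. Its displacement $\vartheta$ is an orthogonal projection of $\theta_D-\theta_0$, so it satisfies $\vartheta\cdot(\theta_D-\theta_0)=|\vartheta|^2$. Anyone can test this identity without knowing the queries.

**Limitations.** We treat one hidden layer, one distilled output, the lazy regime and exact arithmetic. The noise is whitened with respect to the base. The threshold $d+1$ is exact only in the qualitative sense of Theorem 1, and the privacy bounds lose logarithmic factors that we have not optimized. They are therefore not yet usable for numerical accounting. For optimizers other than (7), diffuseness remains a hypothesis. Small batches with hidden checkpoints remain open. Nothing here protects against an adversary who can query the teacher.

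## 8 Conclusion

Whether noise sanitizes depends on who knows it and how it is batched. Up to the width, a gradient carries exact constraints on the teacher. Beyond the width, secret queries blur those constraints. With polylogarithmically larger batches they give differential privacy at the optimal rate, up to logarithms, with no other source of randomness.
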